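\documentclass[twocolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}

\title{Noisy quantum parity learning, one qubit at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise makes parity functions hard to learn from classical examples, yet
Cross, Smith, and Smolin showed that logarithmically many quantum
examples suffice when every qubit is depolarized at a constant rate. We
prove their theorem in a few lines by looking at one qubit at a time.
Flipping an input bit of a quantum example gives the same state if the
parity ignores that bit, and an orthogonal state otherwise. Each noisy
qubit is therefore a coin that is either biased or fair, and the learner
only has to decide which. The proof needs no Fourier calculation, no
postselection, and no imported tail bound. It shows that about
$8(1-2\eta)^{-2}\ln(n/\delta)$ examples identify an $n$-bit parity with
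failure probability below $\delta$ at any noise rate $\eta<1/2$, which
improves the original bound at every rate.
\end{abstract}

\maketitle

\section{Introduction}

Most quantum speed-ups must be protected from noise by error
correction. Parity learning is a well-known exception. The learner
receives examples of an unknown function
$f_a(x)=\sum_j a_jx_j \bmod 2$, either as random pairs $(x,f_a(x))$ or
as a superposition of all such pairs \cite{bj99}, and must find the
$n$-bit string $a$. Noise turns the classical task into Learning Parity
with Noise (LPN), for which only superpolynomial algorithms are known
\cite{bkw03}. Cross, Smith, and Smolin \cite{css} proved that the
quantum task stays easy: if every qubit is depolarized at a known rate
$\eta<1/2$, the number of examples needed is logarithmic in $n$ and
polynomial in $1/(1-2\eta)$.

Their proof computes the Hadamard transform of an example, as in the
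Bernstein--Vazirani algorithm \cite{bv97}, postselects on the qubit
holding $f_a(x)$, and takes a majority vote. It divides the retained
strings into informative and uninformative ones, conditions on a typical
division, and combines four Chernoff bounds using a slack parameter.
Applying Hoeffding's inequality \cite{hoeffding63} directly to the
retained strings would shorten this. One would still need the transform,
the distribution after postselection, control of the number of retained
strings, and the tail bound itself.

Here we remove all four ingredients. We compute the expectation of a
single one-qubit observable, and then use the fact that the smaller of
two numbers is at most their geometric mean. The result is that for
every $a$, every $0\le\eta<1/2$, and every $0<\delta<1/2$, any number
\begin{equation}
k>\frac{8}{(1-2\eta)^2}\ln\frac{n}{\delta}
\label{eq:main}
\end{equation}
of depolarized quantum examples suffices to find $a$ with failure
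probability below $\delta$. The learner makes $nk$ single-qubit
measurements and keeps $n$ counters. The same inequality also gives a
short proof for the original majority vote.

The closest earlier work is that of Rist\`e {\it et al.}\
\cite{riste17}. Ignoring the qubit that holds $f_a(x)$ was proposed in
\cite{css} for noise on that qubit alone, and Rist\`e {\it et al.}\ did
so with noise on every qubit. For Gaussian analog readout they found the
same scaling as (\ref{eq:main}). They derive it as a special case of the
postselected analysis, keeping the conditioning and the slack parameter.
Our learner is a digital version of theirs, and our contribution is the
direct proof. The quantity we measure is one minus the influence of a
variable. Arunachalam, Grilo, and Yuen \cite{agy20} learn parities from
influences, which they obtain by postselected Fourier sampling. The
geometric-mean step is the classical Bhattacharyya bound
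\cite{kailath67}. Other work extends the problem to larger fields
\cite{gkz19} and product distributions \cite{caro19} under different
noise models, and to noisy circuits \cite{cchl22} and general Fourier
sampling \cite{msd24} at sufficiently small noise rates.

Section~\ref{sec:def} fixes the model. Section~\ref{sec:ideal} computes
the expectation we need for ideal examples, Section~\ref{sec:noise} adds
noise and proves (\ref{eq:main}), and Section~\ref{sec:conc} draws some
consequences.

\section{Definitions}\label{sec:def}

For $a\in\{0,1\}^n$, a \emph{uniform quantum example oracle} answers
each query with a fresh copy of
\begin{equation}
|\psi_a\rangle=2^{-n/2}\sum_{x\in\{0,1\}^n}|x,f_a(x)\rangle .
\end{equation}
Qubits $1,\dots,n$ are the \emph{query qubits}, and qubit $r=n+1$ is the
\emph{result qubit}. A \emph{classical learner} sees each example only
after all its qubits have been measured in the computational basis. A
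\emph{quantum learner} may measure as it likes. Either must, for every
$a$, output an estimate $\hat a$ with $\Pr[\hat a\neq a]<\delta$. We
write $|a|$ for the Hamming weight of $a$ and $X_j$ for the bit flip on
qubit $j$. Measuring $X_j$ means applying a Hadamard gate, reading a bit
$m$, and recording the sign $(-1)^m$.

\emph{Classification noise} applies $X_r$ with probability $\eta$.
\emph{Depolarizing noise} applies
\begin{equation}
D_\eta(\rho)=\lambda\rho+(1-\lambda)I/2,\qquad \lambda=1-2\eta,
\end{equation}
independently to all $n+1$ qubits. In both models the noise is
independent between queries and, as in \cite{css}, the rate $\eta<1/2$
is known.

Depolarizing noise has a simple effect when the qubits are measured
separately in fixed bases. With probability $2\eta$ a qubit is replaced
by $I/2$, which amounts to replacing its ideal outcome by a fair coin.
Each outcome is thus flipped independently with probability $\eta$.
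Equivalently, \emph{each recorded sign is multiplied by an independent
sign of mean $\lambda$}.

\section{Learning from ideal examples}\label{sec:ideal}

Without noise, a classical learner uses Gaussian elimination. A wrong
string agrees with $k$ examples with probability $2^{-k}$, so the
solution is unique except with probability less than $2^{n-k}$.

For the quantum learner, observe that flipping $x_j$ changes $f_a(x)$ by
$a_j$. Relabeling the sum gives
\begin{equation}
X_j|\psi_a\rangle=2^{-n/2}\sum_x|x,f_a(x)\oplus a_j\rangle
=X_r^{a_j}|\psi_a\rangle .
\label{eq:flip}
\end{equation}
Every label in $X_r|\psi_a\rangle$ is wrong, so that state is orthogonal
to $|\psi_a\rangle$. Hence
\begin{equation}
\langle\psi_a|X_j|\psi_a\rangle=1-a_j .
\label{eq:mean}
\end{equation}
This is the only property of the state that the proof of
(\ref{eq:main}) uses.

Equation~(\ref{eq:flip}) also recovers the noiseless result of
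\cite{css}. If every $X_j$ and $X_r$ are measured, the signs satisfy
$s_j=s_r^{a_j}$, and $s_r$ is a fair coin. Let the learner set
$\hat a_j=1$ if query qubit $j$ ever shows $-1$, and $\hat a_j=0$
otherwise. One example with $s_r=-1$ makes the whole estimate correct,
so the failure probability after $k$ examples is at most $2^{-k}$.

\section{Learning from noisy examples}\label{sec:noise}

We treat the two noise models in turn, describing first what the
classical learner sees and then what the quantum learner can do.

\subsection{Classification noise}

The classical problem here is by definition LPN at rate $\eta$, which is
conjectured to be intractable for constant $\eta>0$. The quantum learner
of Section~\ref{sec:ideal} uses only the query qubits, whose state the
noise does not change. Its failure probability is still at most
$2^{-k}$.

\subsection{Depolarizing noise}

A classical example is now $(x\oplus e,f_a(x)\oplus e_r)$, where the
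$n+1$ bits of $(e,e_r)$ are independent and each equals $1$ with
probability $\eta$. The string $x'=x\oplus e$ is uniform and independent
of these bits. Its label differs from $f_a(x')$ by $f_a(e)\oplus e_r$,
and the corresponding sign is a product of $|a|+1$ independent signs of
mean $\lambda$. The classical learner therefore faces LPN at rate
\begin{equation}
\eta'=\tfrac12\bigl(1-\lambda^{|a|+1}\bigr)\ge\eta ,
\label{eq:rate}
\end{equation}
which is the rate of \cite{css} in closed form.

In this form it shows that no hardness conjecture is needed, in line
with the theorem of Bshouty, Jackson, and Tamon that noise on the inputs
obstructs parity learning \cite{bjt99}. By (\ref{eq:rate}), the label
can be generated by using $f_a(x')$ with probability $\lambda^{|a|+1}$
and a fair coin otherwise. For the two targets $1^n$ and $1^{n-1}0$, we
can thus couple $k$ examples so that they all coincide except with
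probability at most $k\lambda^n$. The chance of answering $1^n$ must
exceed $1-\delta$ for the first target and be below $\delta$ for the
second. Every classical learner therefore needs
\begin{equation}
k\ge(1-2\delta)\lambda^{-n}.
\label{eq:lower}
\end{equation}

The quantum learner measures $X_j$ on every query qubit of $k$ examples.
By (\ref{eq:mean}), each sign from qubit $j$ has mean $\lambda(1-a_j)$.
The record $y\in\{\pm1\}^k$ of that qubit thus has probability
$P_{a_j}(y)$, where
\begin{equation}
P_0(y)=\prod_{t=1}^k\frac{1+\lambda y_t}{2},\qquad P_1(y)=2^{-k}.
\end{equation}
The learner sets $\hat a_j=0$ if $P_0(y)>P_1(y)$, and $\hat a_j=1$
otherwise. This just compares the number of $-1$'s in $y$ with a fixed
threshold.

We now prove that (\ref{eq:main}) implies $\Pr[\hat a\ne a]<\delta$. A
record $y$ causes an error only if its true probability is the smaller
of $P_0(y)$ and $P_1(y)$, and so is at most their geometric mean.
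Therefore
\begin{align}
\Pr[\hat a_j\neq a_j]
&\le\sum_y\sqrt{P_0(y)P_1(y)}\nonumber\\
&=\left(\frac{\sqrt{1+\lambda}+\sqrt{1-\lambda}}{2}\right)^{k}
\nonumber\\
&=\left(\frac{1+\sqrt{1-\lambda^2}}{2}\right)^{k/2}
\le e^{-\lambda^2k/8},
\label{eq:error}
\end{align}
where the last step is $(1+\sqrt{1-u})/2\le1-u/4\le e^{-u/4}$. Summing
over $j$ gives $\Pr[\hat a\ne a]\le ne^{-\lambda^2k/8}<\delta$. This
completes the proof.

The same reasoning applies to the particular algorithm of \cite{css},
which also measures $X_r$, keeps the examples with $s_r=-1$, and takes a
majority vote on each bit. Let every example cast the vote
$s_j(1-s_r)/2$, where $+1$ stands for $a_j=0$, $-1$ for $a_j=1$, and $0$
for abstention. By (\ref{eq:flip}), the ideal means of $s_r$, $s_j$, and
$s_js_r$ are $0$, $1-a_j$, and $a_j$, so the noisy means are $0$,
$\lambda(1-a_j)$, and $\lambda^2a_j$. The probabilities $p$ and $q$ of a
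right and a wrong vote therefore satisfy $p+q=1/2$ and
$p-q\ge\lambda^2/2$, whence $4pq\le(1-\lambda^4)/4$. Let $P(v)$ be the
probability of a record $v\in\{0,\pm1\}^k$ of votes. If the right answer
does not win outright, then $P(v)\le P(-v)$ because $p>q$. Thus
\begin{align}
\Pr[\hat a_j\neq a_j]
&\le\sum_v\sqrt{P(v)P(-v)}
=\left(\tfrac12+2\sqrt{pq}\right)^k\nonumber\\
&\le\left(\frac{1+\sqrt{1-\lambda^4}}{2}\right)^k
\le e^{-\lambda^4k/4},
\end{align}
and $k>4\lambda^{-4}\ln(n/\delta)$ examples suffice, counting the
discarded ones. If one instead queries until $k'$ examples are retained,
the votes are right and wrong with probabilities $2p$ and $2q$. The sum
becomes $(4\sqrt{pq})^{k'}\le e^{-\lambda^4k'/2}$, and
$k'>2\lambda^{-4}\ln(n/\delta)$ suffices.

For comparison, the condition in \cite{css} is
$k'>3(\delta'^2\tilde\eta)^{-1}\ln(4n/\delta)$, with positive auxiliary
parameters that satisfy $\delta'<\lambda^2/(1+\lambda^2)$ and
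$\tilde\eta<\eta^2<1/4$. It thus asks for more than
$12\lambda^{-4}\ln(4n/\delta)$ retained examples, which exceeds each of
our three sufficient counts at every noise rate.

\section{Conclusion}\label{sec:conc}

Parity learning survives depolarizing noise because each bit of the
hidden string can be read from one qubit of the quantum example. The
quantum learner's signal is damped by a single factor of $\lambda$. The
classical learner must detect a correlation among $|a|+1$ bits, and its
signal is damped by $\lambda^{|a|+1}$. For $n=500$, $\eta=0.1$, and
$\delta=0.01$, Eq.~(\ref{eq:main}) calls for $136$ quantum examples,
while Eq.~(\ref{eq:lower}) calls for more than $10^{48}$ classical ones.

The proof of (\ref{eq:main}) also asks little of an experiment. It uses
only the state of each query qubit separately and the independence of
different queries. Errors within one example may therefore be correlated
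in any way that leaves those one-qubit states unchanged, and the result
qubit may be lost altogether. The query qubits may even have different,
unknown noise rates of at most $\eta$. A lower rate leaves a fair coin
fair and makes $-1$ rarer for a biased one, which can only help the
threshold test.

\end{document}
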